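# The Natural LP Is Optimal among Small Extended Formulations for the Stable Marriage Problem with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract** The natural linear program (LP) for finding a largest stable matching with ties and incomplete lists (MAX SMTI) has integrality gap $1+1/e$ for one-sided ties and $3/2$ for two-sided ties. We prove, without complexity assumptions, that no small extended formulation has a better gap. Here an extended formulation is a system of inequalities, designed for one market, that handles every set of participants by a change of objective function. For any bounds on the tie lengths of the two sides, improving on the worst-case gap of the natural LP by a constant $\varepsilon>0$ requires $2^{n^c}$ inequalities on some markets with $n$ people, where $c>0$ depends on $\varepsilon$ and the bounds. We also construct individual instances on which the gaps $1+1/e-\varepsilon$ and $3/2-\varepsilon$ survive $n^c$ rounds of the Sherali–Adams hierarchy.

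**Keywords** stable marriage with ties and incomplete lists · linear program relaxation · integrality gap · extended formulation · Sherali–Adams hierarchy

## 1 Introduction

In the *stable marriage problem* [11], men and women rank each other, and we seek a matching in which no man and woman would both rather be together. When the preference lists may be incomplete and may contain ties, a stable matching still exists, but stable matchings can differ in size by a factor of two. Finding a largest one is the NP-hard problem *MAX SMTI* [24]. The case of *one-sided ties* is of particular interest, because applicants often submit strict lists while institutions use coarse priorities.

The ratio $3/2$ was achieved by Király [17] for one-sided ties and by McDermid [25] in general. Iwama, Miyazaki and Yanagisawa [16] went below $3/2$ for one-sided ties. They obtained $25/17$ by letting an optimal solution of a natural LP relaxation break the ties. After further improvements [2, 8, 15], Lam and Plaxton used the same LP to reach $1+1/e$ [22], and $1+(1-1/L)^L$ for ties of length at most $L$ [23].

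These last ratios equal the lower bounds on the integrality gap given in [16, Sec. 5]. There the gap was offered as an indication of how far the LP approach could go. However, those examples concern one particular LP. A small strengthening eliminates them, since each has a simple counting argument for its optimum. Other integer programming models have also been developed for practical use [9, 21]. It is therefore natural to ask whether the gaps are a weakness of this LP or a limit of linear programming.

**Our Contributions.** We show that the gaps are a limit of linear programming in the two standard models for such questions.

The first model is that of *extended formulations*. For a single instance, one inequality that states the optimum closes the gap, so a formulation must be asked to serve a family of instances. As in the work of Bazzi et al. [3] on vertex cover, we fix a market and allow the variables and constraints to depend on it arbitrarily. The set of people who take part enters through the objective function. Let $\gamma(p,q)$ be the integrality gap of the natural LP when men's ties have length at most $p$ and women's ties have length at most $q$. For all $p,q\in\{1,2,\dots,\infty\}$, we prove the following (Theorem 1).

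- The gap $\gamma(p,q)$ is attained with $O(n^2)$ inequalities.
- Any smaller constant gap requires $2^{n^c}$ inequalities in the worst case, for some constant $c>0$.

Thus the threshold is exactly $1+1/e$ for one-sided ties, $1+(1-1/L)^L$ for one-sided ties of length at most $L$, and $3/2$ for two-sided ties. The proof does not use the value of $\gamma(p,q)$. It turns any gap example for the natural LP into a gap example for all small formulations.

The second model is the *Sherali–Adams hierarchy* [27], which strengthens the LP of a single instance. We show that the gap of any example whose lists come from a common ranking of the pairs can be made to survive $n^c$ rounds, up to an arbitrarily small loss (Theorem 2). This covers the three values above. It remains true if all valid inequalities with at most $n^c$ variables are added first.

The proof has three steps. First, we rewrite MAX SMTI and its LP as packing problems without changing either optimum. Second, we realize an LP solution as an integral solution on many copies of the instance. Third, we join such blocks of copies by additional acceptable pairs. These pairs are ranked strictly, so no tie grows. They force every actual solution down to the integral optimum of the original instance, while small LPs continue to see its fractional optimum.

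**Related Results.** Unless P=NP, MAX SMTI has no approximation ratio below $21/19$ for one-sided ties [14] or below $33/29$ in general [31]. The Unique Games Conjecture raises these bounds to $5/4$ and $4/3$ [14, 31]. A recent preprint gives a proof of the conjecture [26], which we do not use. Dudycz et al. [10] obtained hardness $3/2$ for two-sided ties from stronger variants of the conjecture. Csáji et al. [7] proved that the gap of the natural LP is at most $3/2$. Koenemann et al. [18] achieved the ratio $(3L-2)/(2L-1)$ for two-sided ties of length at most $L$. Avis and Tiwary [1] gave a lower bound for exact formulations of a polytope associated with the stable roommates problem. We know of no earlier lower bound for approximate extended formulations of MAX SMTI.

Lower bounds for extended formulations originate with Yannakakis [32] and were extended to approximation in [3, 4, 5]. We use the lifting theorem of Kothari, Meka and Raghavendra [19]. Our locally consistent distributions follow the Gaussian method of Charikar, Makarychev and Makarychev [6], of which we prove a version that needs only bounded degree and large girth. Realizing LP solutions on graph covers is an idea from coding theory [30]. Basic LP gaps have been converted into Sherali–Adams gaps for maximum constraint satisfaction problems [13], and into Unique Games hardness for strict ones [20]. Those results do not apply directly here. We must preserve the tie lengths, and a pair added as a constraint can also be used by the matching.

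## 2 Preliminaries

An instance $I$ has a set $V(I)$ of men and women and a set $A(I)$ of mutually acceptable (man, woman) pairs. We view the list of a person $v$ as a weak order $\succeq_v$ on the pairs containing $v$, with strict part $\succ_v$. Its equivalence classes are the *ties*, so a strict list has only ties of length one.

A pair $a\notin M$ *blocks* a matching $M$ if each member of $a$ is single or strictly prefers $a$ to his or her pair in $M$. A matching is *stable* if no pair blocks it, and $opt(I)$ is the largest size of a stable matching. A matching is *internally stable* if no pair of two matched people blocks it.

We call $I$ a *$(p,q)$-instance* if men's ties have length at most $p$ and women's ties have length at most $q$. We call $I$ *globally ranked* if there is a function $\mathrm{rank}:A(I)\to\mathbb{Z}$ such that $f\succeq_v h$ exactly when $\mathrm{rank}(f)\le\mathrm{rank}(h)$, for all pairs $f,h$ containing a person $v$.

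The natural relaxation $LP(I)$ of [16] maximizes $\sum_a x_a$ over nonnegative vectors $x$ subject to

$$\sum_{a\ni v}x_a\le 1\qquad\forall v\in V(I),\tag{1}$$

$$\sum_{f\succeq_m a}x_f+\sum_{f\succeq_w a}x_f-x_a\ge 1\qquad\forall a=(m,w)\in A(I).\tag{2}$$

Let $lp(I)$ be its value. Let $\gamma(p,q)$ be the supremum of $lp(I)/opt(I)$ over $(p,q)$-instances with at least one acceptable pair.

For an instance $U$ and $S\subseteq V(U)$, let $U[S]$ be the instance obtained by deleting everyone outside $S$. For a matching $N$, let $N[S]$ be the set of its pairs that lie inside $S$. The internally stable matchings of $U$ are exactly the matchings that are stable in some $U[S]$. An *extended formulation* of $U$ of *size* $R$ consists of

- a polyhedron $P$, in any dimension, defined by $R$ linear inequalities,
- a point $y^N\in P$ for each internally stable matching $N$ of $U$, and
- an affine function $\varphi_S$ for each $S\subseteq V(U)$, such that $\varphi_S(y^N)=|N[S]|$ for all such $N$.

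It has *gap at most $\kappa$* if $\max_{y\in P}\varphi_S(y)\le\kappa\cdot opt(U[S])$ for every $S$. We place no bound on the coefficients or on the time needed to construct the formulation.

Finally, we define a strengthened Sherali–Adams value $sa_t(I)$ for an integer $t\ge1$. Take the constraints of $LP(I)$, together with every linear inequality that has at most $t$ variables and is valid for all stable matchings of $I$. Consider linear functionals $\Lambda$ on multilinear polynomials of degree at most $t+1$ such that $\Lambda(1)=1$ and

$$\Lambda\Big(\ell(x)\prod_{a\in X}x_a\prod_{a\in Y}(1-x_a)\Big)\ge0\tag{3}$$

for each of these inequalities $\ell(x)\ge0$ and all $X,Y\subseteq A(I)$ with $|X|+|Y|\le t$. Products are reduced using $x_a^2=x_a$. Then $sa_t(I)$ is the maximum of $\Lambda(\sum_a x_a)$. It is at most the value obtained from $LP(I)$ by $t$ ordinary Sherali–Adams rounds.

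## 3 A Packing Form of the LP Relaxation

For $a=(m,w)$, define

$$B_m(a)=\{f: a\succ_m f\},\qquad B_w(a)=\{f: a\succ_w f\},\qquad K(a)=\{a\}\cup B_m(a)\cup B_w(a).$$

A matching $N$ is internally stable exactly when $|N\cap K(a)|\le1$ for every $a$.

The first lemma shows that internal stability suffices as far as size is concerned. For strict lists, the size comparison is classical (see [12, 29]). We will also need the identity that proves it.

**Lemma 1** *Let $N$ be internally stable in $I$. Break the ties so that every person matched in $N$ puts that pair first within its tie. Let $M$ be stable in the resulting instance $I'$, and let $K'(a)$ denote the set $K(a)$ of $I'$. Then $M$ is stable in $I$, and*

$$|M|-|N|=\sum_{a}\mathbf 1[a\in M]\big(1-|N\cap K'(a)|\big)+\sum_{f}\mathbf 1[f\in N]\big(|\{a\in M:f\in K'(a)\}|-1\big),\tag{4}$$

*where every summand is nonnegative. In particular, $|N|\le opt(I)$.*

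*Proof* A pair that blocks $M$ in $I$ also blocks it in $I'$, so $M$ is stable in $I$. Equation (4) holds because both sums count the incidences $f\in K'(a)$ with $a\in M$ and $f\in N$, with opposite signs.

If a person matched in $N$ prefers another pair in $I'$, then he or she strictly prefers it in $I$. Hence $N$ is internally stable in $I'$, and the summands of the first sum are nonnegative. Any $f\in N$ either belongs to $M$ or, since it does not block $M$ in $I'$, has a member who prefers a pair $a\in M$. In both cases $f\in K'(a)$ for some $a\in M$. Hence the summands of the second sum are nonnegative. $\square$

It follows that $opt(U[S])=\max_N|N[S]|$, where $N$ ranges over the internally stable matchings of $U$. So the points $y^N$ of an extended formulation give exactly the right optimum for every $S$.

Let $PLP(I)$ be the LP obtained from $LP(I)$ by replacing (2) with

$$\sum_{f\in K(a)}x_f\le1\qquad\forall a\in A(I).\tag{5}$$

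This is Inequality (11) of [16], where it serves as a step in the analysis. It follows by adding (1) for $m$ and for $w$ and subtracting (2). We will show that keeping only this consequence does not change the LP value. The tool is the next lemma, in which $[D]=\{1,\dots,D\}$. We call the elements of $[D]$ *roles*.

**Lemma 2** *Let $x$ be feasible for $PLP(I)$, and let $D$ be a positive integer such that $Dx$ is integral. There are maps $\rho_v:[D]\to\{a:a\ni v\}\cup\{\bot\}$ and permutations $\pi_a$ of $[D]$ such that, for every $a=(m,w)$ and every $i\in[D]$:*

*(i) $|\rho_m^{-1}(a)|=|\rho_w^{-1}(a)|=Dx_a$;*

*(ii) $\rho_m(i)=a$ if and only if $\rho_w(\pi_a(i))=a$;*

*(iii) $\rho_m(i)\notin B_m(a)$ or $\rho_w(\pi_a(i))\notin B_w(a)$.*

*Proof* Maps satisfying (i) exist by (1). Let $\pi_a$ map $\rho_m^{-1}(a)$ bijectively onto $\rho_w^{-1}(a)$. By (5),

$$|\rho_m^{-1}(B_m(a))|\le D-|\rho_w^{-1}(\{a\}\cup B_w(a))|.$$

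We can therefore map $\rho_m^{-1}(B_m(a))$ injectively into the complement of $\rho_w^{-1}(\{a\}\cup B_w(a))$. Any extension to a permutation satisfies (ii) and (iii). $\square$

**Proposition 1** *The value of $PLP(I)$ is $lp(I)$.*

*Proof* We have seen that the value is at least $lp(I)$. For the converse, apply Lemma 2 to a rational optimal solution $x$ of $PLP(I)$. Form an instance $\tilde I$ with people $V(I)\times[D]$. For each $a=(m,w)$ and $i\in[D]$, it has the pair $((m,i),(w,\pi_a(i)))$, ranked as $a$ is ranked in $I$.

Select this pair when $\rho_m(i)=a$. By Lemma 2, the selected pairs form an internally stable matching of size $D\sum_a x_a$. By Lemma 1, $\tilde I$ has a stable matching $M$ at least as large. Let $y_a$ be the number of copies of $a$ in $M$, divided by $D$. Averaging each constraint of $LP(\tilde I)$ over its $D$ copies shows that $y$ is feasible for $LP(I)$. Hence $lp(I)\ge\sum_a y_a\ge\sum_a x_a$. $\square$

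**Corollary 1** *Every instance $U$ with $n$ people has an extended formulation of size $O(n^2)$ such that $\max_P\varphi_S=lp(U[S])$ for every $S$.*

*Proof* Let $P$ be the feasible region of $PLP(U)$, let $y^N$ be the incidence vector of $N$, and let $\varphi_S(x)$ be the sum of $x_a$ over the pairs inside $S$. Restricting a point of $P$ to these pairs gives a feasible solution of $PLP(U[S])$. Conversely, extending such a solution by zeros gives a point of $P$, because (5) follows from (1) when $a$ has a member outside $S$. Now apply Proposition 1. $\square$

## 4 Construction of the Hard Instances

Fix an instance $I$ with at least one acceptable pair, and a rational optimal solution $x$ of $PLP(I)$. Fix $D\ge2$, $\rho_v$ and $\pi_a$ as in Lemma 2. Let $\Gamma$ be the group of all permutations of $[D]$.

A *network* is a directed graph $G$, without loops or parallel arcs, in which each arc carries a permutation $\tau\in\Gamma$. (It is an instance of Unique Games.) A *labeling* $z\in[D]^{V(G)}$ *satisfies* an arc $(u,u')$ carrying $\tau$ if $z_{u'}=\tau(z_u)$. A vertex is *good* if all arcs leaving it are satisfied. Let $\psi(z)$ be the fraction of good vertices.

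From a network $G$ we build an instance $J(G)$. Its people are the triples

$$(v,u,\sigma)\in V(I)\times V(G)\times\Gamma,$$

where $(v,u,\sigma)$ has the sex of $v$. Each $v$ has $F=|V(G)|\cdot D!$ copies. The people with a given $u$ form the *block* of $u$. For each $a=(m,w)\in A(I)$ and $\sigma\in\Gamma$, we introduce the following acceptable pairs of *type* $a$:

- for each vertex $u$, the *primary* pair $((m,u,\sigma),(w,u,\pi_a\sigma))$;
- for each arc $(u,u')$ carrying $\tau$, the *secondary* pair $((m,u,\sigma),(w,u',\pi_a\sigma\tau^{-1}))$.

A copy of $v$ lies in exactly one primary pair of each type containing $v$. We form its list by going through the ties of $v$ from best to worst. Each tie is replaced by the primary pairs of its types, as one tie, followed by the secondary pairs of its types in an arbitrary strict order. The two lemmas below hold for every choice of these orders.

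If $I$ is a $(p,q)$-instance, then so is $J(G)$. In addition, each copy of $v$ has the following properties.

(P1) If $a\succ_v f$, it strictly prefers every pair of type $a$ to every pair of type $f$.

(P2) If $f\succeq_v a$, it likes its primary pair of type $f$ at least as much as every pair of type $a$.

Given a labeling $z$, assign the role $\sigma(z_u)$ to the person $(v,u,\sigma)$. Let $N(z)$ contain the primary pair $((m,u,\sigma),(w,u,\pi_a\sigma))$ of type $a$ exactly when $u$ is good and $\rho_m(\sigma(z_u))=a$.

**Lemma 3** *For every labeling $z$, the set $N(z)$ is an internally stable matching of $J(G)$. It has $D!\cdot lp(I)$ pairs in each good block, so $|N(z)|=F\cdot lp(I)\cdot\psi(z)$.*

*Proof* By Lemma 2(ii), a copy of $v$ with role $i$ can only be matched by its primary pair of type $\rho_v(i)$. Hence $N(z)$ is a matching. As $\sigma$ ranges over $\Gamma$, the role $\sigma(z_u)$ is uniformly distributed. A good block therefore contains $D!\,x_a$ selected pairs of type $a$, and $\sum_a x_a=lp(I)$ by Proposition 1.

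Consider an acceptable pair of type $a=(m,w)$ whose members are both matched. The man lies in a good block. So if his role is $i$, the woman's role is $\pi_a(i)$, whether the pair is primary or secondary. By Lemma 2(iii), we have $\rho_m(i)\succeq_m a$ or $\rho_w(\pi_a(i))\succeq_w a$. By (P2), the pair does not block $N(z)$. $\square$

Call $G$ *$\beta$-mixing* if, for every $\tau\in\Gamma$ and all $X,Y\subseteq V(G)$ of size at least $\beta|V(G)|$, some arc from $X$ to $Y$ carries $\tau$.

**Lemma 4** *If $G$ is $\beta$-mixing, then $opt(J(G))\le F\cdot\big(opt(I)+\beta|A(I)|\big)$.*

*Proof* Let $M$ be stable in $J(G)$. Let $y_a$ be the number of its pairs of type $a$, primary or secondary, divided by $F$. Then $y$ satisfies (1). Put $H=\{a:y_a\ge\beta\}$.

We claim that every matching of $I$ contained in $H$ is internally stable. Otherwise there are $a=(m,w)$, $f\in H\cap B_m(a)$ and $h\in H\cap B_w(a)$. By averaging, there are $\sigma,\sigma'\in\Gamma$ for which both

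$$X=\{u:(m,u,\sigma)\text{ is matched in }M\text{ by a pair of type }f\},$$

$$Y=\{u:(w,u,\sigma')\text{ is matched in }M\text{ by a pair of type }h\}$$

have size at least $\beta|V(G)|$. Take an arc $(u,u')$ from $X$ to $Y$ carrying $\tau=(\sigma')^{-1}\pi_a\sigma$. Then $((m,u,\sigma),(w,u',\sigma'))$ is a secondary pair of type $a$. It blocks $M$ by (P1), which proves the claim.

By the claim and Lemma 1, every matching in $H$ has size at most $opt(I)$. The bipartite matching polytope is integral, so $\sum_{a\in H}y_a\le opt(I)$. The other types contribute at most $\beta|A(I)|$ to $\sum_a y_a=|M|/F$. $\square$

## 5 Analysis of the Lower Bounds

### 5.1 Overview of the Analysis

Lemmas 3 and 4 suggest using a network that is mixing, but that appears locally to have a labeling with almost all vertices good.

A *local distribution of order $r$* assigns a probability distribution on $[D]^Q$ to every $Q\subseteq V(G)$ with $|Q|\le r$, so that these distributions agree under taking marginals. An *$r$-junta* is a function that depends on at most $r$ coordinates. Taking expectations of $r$-juntas extends to a linear functional $\tilde{\mathbb E}$ on their span. Indeed, the products $\prod_{u\in Q}\mathbf 1[z_u=i_u]$ with all $i_u\ne D$ form a basis of the functions on $[D]^{V(G)}$, and the expansion of a junta uses only its own coordinates. We have $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}$ is nonnegative on nonnegative $r$-juntas.

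We prove the next two lemmas in Secs. 5.2 and 5.3. Degrees and cycles of a network are taken without regard to the directions of the arcs.

**Lemma 5** *For every $D$ and $\beta>0$ there is $\Delta\ge2$ such that, for infinitely many $\nu$, there is a $\beta$-mixing network with $\nu$ vertices, maximum degree at most $\Delta$, and no cycle of length at most $\frac12\log_\Delta\nu$.*

**Lemma 6** *For every $D$, $\Delta\ge2$ and $\delta>0$ there is $c_1>0$ with the following property. For large $\nu$, every network with $\nu$ vertices, maximum degree at most $\Delta$, and no cycle of length at most $\frac12\log_\Delta\nu$ has a local distribution of order $r\ge\nu^{c_1}$ with $\tilde{\mathbb E}[\psi]\ge1-\delta$.*

Suppose that $1\le\kappa<lp(I)/opt(I)$. Choose $\delta>0$ with $\kappa\,(opt(I)+\delta)<(1-2\delta)\,lp(I)$, and put $\beta=\delta/|A(I)|$. Lemmas 4–6 give arbitrarily large networks $G$ of bounded degree, with local distributions of order $r\ge\nu^{c_1}$, such that

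$$\kappa\cdot opt(J(G))<(1-2\delta)\,F\cdot lp(I)\qquad\text{and}\qquad\tilde{\mathbb E}[\psi]\ge1-\delta.\tag{6}$$

In Secs. 5.4 and 5.5 we derive our two theorems from (6). Throughout, constants may depend on $I$ and $\kappa$, but not on $\nu$.

**Theorem 1** *Let $p,q\in\{1,2,\dots,\infty\}$.*

*(i) Every $(p,q)$-instance with $n$ people has an extended formulation of size $O(n^2)$ and gap at most $\gamma(p,q)$.*

*(ii) For every $\kappa$ with $1\le\kappa<\gamma(p,q)$, there is $c>0$ such that, for infinitely many $n$, some $(p,q)$-instance with $n$ people has no extended formulation of size less than $2^{n^c}$ and gap at most $\kappa$.*

**Theorem 2** *Let $I$ be a globally ranked $(p,q)$-instance, and let $1\le\kappa<lp(I)/opt(I)$. There is $c>0$ such that, for infinitely many $n$, some $(p,q)$-instance $J$ with $n$ people satisfies*

$$sa_{\lfloor n^c\rfloor}(J)>\kappa\cdot opt(J).$$

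*The list lengths of $J$ are bounded by a constant that depends only on $I$ and $\kappa$.*

### 5.2 Proof of Lemma 5

Let $d=\lceil8/\beta^2\rceil$ and $\Delta=2d\cdot D!$. Start with $k$ vertices, where $k$ is large. For each $\tau\in\Gamma$, choose $d$ uniformly random permutations of the vertices, all independently. For each chosen permutation, add an arc carrying $\tau$ from every vertex to its image.

Let $|X|,|Y|\ge\beta k/2$. A random permutation maps no element of $X$ into $Y$ with probability at most $(1-|Y|/k)^{|X|}\le e^{-\beta^2k/4}$. By a union bound, with probability at least $1-D!\,4^ke^{-2k}$, there is an arc carrying $\tau$ from $X$ to $Y$ for all such $X,Y$ and all $\tau$.

Now delete every vertex that lies on a cycle of length at most $\frac12\log_\Delta k$, including cycles of length one or two. A cycle of length $j$ through a given vertex follows one of at most $\Delta^j$ words in the permutations and their inverses. Expose the arcs along such a word one at a time. For the walk to be a cycle, its last step must use an unexposed arc and return to the start. This has conditional probability at most $1/(k-j)$. Summing over the words and over $j$, each vertex is deleted with probability at most $4/\sqrt k$.

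Thus, with probability tending to one, the number $\nu$ of remaining vertices is at least $k/2$. Since $\beta\nu\ge\beta k/2$ and $\nu\le k$, the network they induce has all the required properties. $\square$

### 5.3 Proof of Lemma 6

We first construct a matrix that is a covariance matrix on every small set.

**Lemma 7** *For every $\Delta\ge2$ and $0<\mu<1$ there is $c_2>0$ such that the following holds for all large integers $g$. Let $H$ be an undirected graph with maximum degree at most $\Delta$ and no cycle of length at most $2g$. There is a symmetric matrix $C$ indexed by $V(H)$ such that*

*(i) $C(u,u)=1$, and $C(u,v)\ge1-\mu$ for adjacent $u,v$;*

*(ii) $C(u,v)=0$ if $\mathrm{dist}(u,v)>g$;*

*(iii) every principal submatrix of order at most $2^{c_2g}$ is positive semidefinite.*

*Proof* Put $s=1-\mu/2$. Choose $\theta\in(0,1)$ so small that $s^{-\theta/4}(\Delta+1)^\theta\le s^{-1/2}$. Define $c_2$ by $2^{c_2}=s^{-\theta/4}$, and put $d=\lfloor\theta g\rfloor$. Let $T(u,v)=s^{\mathrm{dist}(u,v)}$ if $\mathrm{dist}(u,v)\le d$, and let $T(u,v)=0$ otherwise. Define

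$$C=\frac{T+(\mu/2)\,\mathrm{Id}}{1+\mu/2}.$$

Properties (i) and (ii) hold as soon as $d\ge1$.

For (iii), fix a set $Q$ of at most $s^{-\theta g/4}$ vertices. Let $H'$ be the subgraph induced by the vertices within distance $d$ of $Q$. It has at most $|Q|(\Delta+1)^d\le s^{-g/2}$ vertices. Let $W_k(u,v)$ be the number of non-backtracking walks of length $k$ from $u$ to $v$ in $H'$.

Any set of at most $2g$ edges is a forest. Hence two given vertices are joined by at most one non-backtracking walk of length at most $g$. A longer such walk is determined by its ends and its interior vertices at positions $g,2g,\dots$. Therefore

$$W_k(u,v)\le(s^{-g/2})^{k/g}=s^{-k/2},\tag{7}$$

and $W(t)=\sum_{k\ge0}t^kW_k$ converges absolutely for $0\le t\le s$.

Let $E$ be the diagonal matrix of degrees of $H'$. Prepending a step to a walk gives

$$W_1^2=W_2+E,\qquad W_1W_k=W_{k+1}+(E-\mathrm{Id})W_{k-1}\quad(k\ge2).$$

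These recurrences yield an identity familiar from the theory of graph zeta functions [28]:

$$\big(\mathrm{Id}-tW_1+t^2(E-\mathrm{Id})\big)\,W(t)=(1-t^2)\,\mathrm{Id}.$$

The symmetric matrix in parentheses is thus nonsingular throughout $[0,s]$, and it is the identity at $t=0$. By continuity of eigenvalues, it is positive definite at $t=s$. Hence $W(s)$ is positive definite.

For $u,v\in Q$, the terms of $W(s)(u,v)$ with $k\le d$ sum to $T(u,v)$. Indeed, if $\mathrm{dist}(u,v)\le d$, the shortest path lies in $H'$ and is the only walk counted. Otherwise no walk is counted. By (7), the remaining terms sum to at most $s^{\theta g/2}/(1-\sqrt s)$. The restriction of $W(s)-T$ to $Q$ therefore has operator norm at most

$$\frac{|Q|\,s^{\theta g/2}}{1-\sqrt s}\le\frac{s^{\theta g/4}}{1-\sqrt s}.$$

For large $g$ this is at most $\mu/2$, which proves (iii). $\square$

We now prove Lemma 6. Let $g=\lfloor\frac14\log_\Delta\nu\rfloor$. Let $H$ be the graph on $V(G)\times[D]$ that joins $(u,i)$ to $(u',\tau(i))$ for each arc $(u,u')$ carrying $\tau$. Its maximum degree is at most $\Delta$, and its non-backtracking walks project to non-backtracking walks of $G$. Consequently $H$ has no cycle of length at most $2g$, and $(u,i)$ and $(u,j)$ are at distance more than $g$ when $i\ne j$.

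Take $C$ from Lemma 7, with $\mu$ chosen below, and put $r=\lfloor2^{c_2g}/D\rfloor$. Then $r\ge\nu^{c_1}$ for a suitable $c_1>0$ and large $\nu$. For $|Q|\le r$, sample a centered Gaussian vector $Z$ on $Q\times[D]$ with covariances given by $C$. Label each $u\in Q$ with the index $i$ that maximizes $Z(u,i)$. The $D$ values at one vertex are independent standard Gaussians, so this index is almost surely unique. The covariances do not depend on $Q$, so we obtain a local distribution of order $r$.

Consider an arc $(u,u')$ carrying $\tau$, and write $X_i=Z(u,i)$ and $Y_i=Z(u',\tau(i))$. Then $\mathbb E[(X_i-Y_i)^2]\le2\mu$. Let $\eta>0$. The arc is satisfied if $|X_i-X_j|>2\eta$ for all $i\ne j$ and $|X_i-Y_i|\le\eta$ for all $i$. The density of $X_i-X_j$ is at most $1/2$. Together with Chebyshev's inequality, this shows that the arc is violated with probability at most

$$D^2\eta+2D\mu/\eta^2.$$

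Choose $\eta$, and then $\mu$, so that this is at most $\delta/\Delta$. For large $\nu$ we have $r\ge\Delta+1$, and a union bound shows that each vertex is good with probability at least $1-\delta$. Hence $\tilde{\mathbb E}[\psi]\ge1-\delta$. $\square$

### 5.4 Proof of Theorem 1

Part (i) follows from Corollary 1, because deleting people does not lengthen ties.

For part (ii), recall that the *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $f:\{-1,1\}^k\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $j$ such that $f$ is a sum of nonnegative $j$-juntas. For $\alpha,\alpha'\in\{0,1\}^b$, put

$$\chi(\alpha,\alpha')=(-1)^{\alpha_1+\alpha'_1+\sum_{i=1}^b\alpha_i\alpha'_i}.$$

For $\xi,\zeta\in(\{0,1\}^b)^k$, write $\chi^k(\xi,\zeta)=(\chi(\xi_1,\zeta_1),\dots,\chi(\xi_k,\zeta_k))$.

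**Proposition 2** (Kothari, Meka and Raghavendra [19, Theorem 1.7]) *There are absolute constants $c_0,C_0>0$ such that, if $f:\{-1,1\}^k\to\mathbb R_{\ge0}$ has mean $1$ and $b\ge C_0\log_2k$, then the matrix with entries $f(\chi^k(\xi,\zeta))$ has nonnegative rank at least*

$$2^{\,c_0b\,(\deg_+(f+1/k)-8\deg f)}.$$

Choose a $(p,q)$-instance $I$ with $lp(I)/opt(I)>\kappa$, and take a large network $G$ satisfying (6). Let $l=\lceil\log_2D\rceil$, and fix a surjection $\{-1,1\}^l\to[D]$. Give each vertex of $G$ its own $l$ positions in a string of length $k=l\nu$. Each string $\omega\in\{-1,1\}^k$ then decodes to a labeling $z(\omega)$. Let $O(u)$ be the set of positions owned by $u$ or by the head of an arc leaving $u$. Then $|O(u)|\le(\Delta+1)l$. Put $b=\lceil C_0\log_2k\rceil$.

We define a larger network $\hat G$. Its vertices are the pairs $(u,\alpha)$, where $u\in V(G)$ and $\alpha:O(u)\to\{0,1\}^b$. It has an arc from $(u,\alpha)$ to $(u',\alpha')$ carrying $\tau$ whenever $G$ has an arc $(u,u')$ carrying $\tau$ and $\alpha,\alpha'$ agree on $O(u)\cap O(u')$. Our hard instance is $U=J(\hat G)$. It is a $(p,q)$-instance, and its number of people satisfies

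$$\nu\le n\le|V(I)|\cdot D!\cdot\nu\cdot2^{b(\Delta+1)l}=\nu^{O(1)}.\tag{8}$$

Below, $F$ and $\psi$ continue to refer to $G$.

For $\xi\in(\{0,1\}^b)^k$, the vertices $(u,\xi|_{O(u)})$ induce a copy of $G$ in $\hat G$. Let $S_\xi$ be the set of people in their blocks. Then $U[S_\xi]$ is a copy of $J(G)$, for some ordering of the secondary pairs, so the first inequality of (6) applies to it.

For $\zeta\in(\{0,1\}^b)^k$, label each vertex $(u,\alpha)$ of $\hat G$ by decoding the values $\chi(\alpha(i),\zeta_i)$ at the positions $i$ owned by $u$. Lemma 3 turns this labeling into an internally stable matching $N_\zeta$ of $U$.

Fix $\xi$ and $\zeta$, and let $z=z(\chi^k(\xi,\zeta))$. The vertex $(u,\xi|_{O(u)})$ has label $z_u$. Each of its out-neighbors $(u',\alpha')$ agrees with $\xi$ on the positions owned by $u'$, and so has label $z_{u'}$. There is at least one such out-neighbor for each arc $(u,u')$ of $G$. Hence $(u,\xi|_{O(u)})$ is good in $\hat G$ exactly when $u$ is good in $G$ under $z$. By Lemma 3,

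$$|N_\zeta[S_\xi]|=F\cdot lp(I)\cdot\psi\big(z(\chi^k(\xi,\zeta))\big).\tag{9}$$

Now take an extended formulation of $U$ with gap at most $\kappa$, given by inequalities $\ell_1(y)\ge0,\dots,\ell_R(y)\ge0$. We use the factorization argument of [4, 32]. By (6), the affine function $(1-2\delta)F\cdot lp(I)-\varphi_{S_\xi}$ is positive on $P$. By Farkas' lemma, it is a nonnegative combination of $1,\ell_1,\dots,\ell_R$, with coefficients depending only on $\xi$. Evaluate this combination at $y^{N_\zeta}$, and define

$$f_0(\omega)=1-2\delta-\psi(z(\omega)).$$

By (9), the matrix with entries $f_0(\chi^k(\xi,\zeta))$ has positive entries and nonnegative rank at most $R+1$. Every string $\omega$ occurs as some $\chi^k(\xi,\zeta)$. Hence $f_0$ is positive, and its mean $\bar f_0$ lies in $(0,1]$. Put $f=f_0/\bar f_0$. Since $\psi(z(\omega))$ is an average of $(\Delta+1)l$-juntas, we have $\deg f\le(\Delta+1)l$.

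We claim that $\deg_+(f+1/k)>r$. Otherwise $f_0+\bar f_0/k$ is a sum of nonnegative $r$-juntas. Substitute a fixed encoding for each label. This expresses $1-2\delta-\psi(z)+\bar f_0/k$ as a sum of nonnegative $r$-juntas of $z$. Applying $\tilde{\mathbb E}$ and using (6), we obtain

$$0\le1-2\delta-\tilde{\mathbb E}[\psi]+\bar f_0/k\le-\delta+1/k,$$

which is false for large $\nu$.

Proposition 2 now gives $R+1\ge2^{c_0b(r-8(\Delta+1)l)}$. By $r\ge\nu^{c_1}$ and (8), there is $c>0$ such that $R\ge2^{n^c}$ for all large $\nu$. $\square$

### 5.5 Proof of Theorem 2

Take a large network $G$ satisfying (6). The matching $N(z)$ need not be stable, so it may violate (2). We will replace it by a stable matching that still depends locally on $z$.

The lists of $J(G)$ have length at most $\Delta'=(\Delta+1)|A(I)|$. The graph of acceptable pairs is bipartite, so we can color the pairs with $\Delta'$ colors such that intersecting pairs have different colors. Let $J$ be the version of $J(G)$ in which the strict orders of the secondary pairs follow the colors.

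Given $z$, assign to each pair of type $a$ the *key* $(\mathrm{rank}(a),s,\text{color})$. Here $s=0$ for pairs in $N(z)$, $s=1$ for the other primary pairs, and $s=2$ for secondary pairs. Sorting each person's pairs lexicographically by key breaks the ties of $J$ as Lemma 1 requires for $N(z)$.

Scan the keys in increasing order, and select each pair whose members are both still single. Pairs with equal keys are disjoint, so this defines a matching $M(z)$. Every pair that is not selected meets a selected pair with a smaller key. Thus $M(z)$ is stable after the tie-breaking, and Lemma 1 applies to $M(z)$ and $N(z)$.

There are at most $3|A(I)|\Delta'$ possible keys. By induction over the scan, whether a pair is selected depends only on the keys of the pairs within that distance in the line graph. Each key depends on at most $\Delta+1$ labels, and all degrees are bounded. Hence there is a constant $j$ such that the indicator that a given pair belongs to $M(z)$, and each summand of (4), is a $j$-junta of $z$.

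Put $t=\lfloor r/(2j)\rfloor$. For large $\nu$ we have $t\ge2\Delta'$, so each constraint of $LP(J)$ has at most $t$ variables. Define $\Lambda$ on a polynomial by evaluating it at the incidence vector of $M(z)$ and applying $\tilde{\mathbb E}$. Each polynomial in (3) involves at most $2t$ variables and is nonnegative on all stable matchings. It therefore becomes a nonnegative $r$-junta, and so $\Lambda$ satisfies (3).

The summands of (4) are also nonnegative $r$-juntas. By Lemma 3 and (6),

$$sa_t(J)\ge\tilde{\mathbb E}\big[|M(z)|\big]\ge\tilde{\mathbb E}\big[|N(z)|\big]\ge(1-\delta)F\cdot lp(I)>\kappa\cdot opt(J).$$

Finally, $J$ has $n=|V(I)|\cdot D!\cdot\nu$ people, so $t\ge n^c$ for some $c>0$ and all large $\nu$. The theorem follows because $sa_t(J)$ is nonincreasing in $t$. $\square$

## 6 Integrality Gaps

We now apply the theorems to the two examples of [16, Sec. 5]. Both have a core of $L$ men and $L$ women, in which every man–woman pair is acceptable. Each core person also has a private partner outside the core, whom he or she ranks last. In both examples the optimum is $L$.

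### 6.1 One-Sided Ties

In the instance $I_2$ of [16], the core men share one strict order of the core women, and each core woman ties all the core men. It is shown there that $lp(I_2)\ge L\,(1+(1-1/L)^L)$. This $(1,L)$-instance is globally ranked: give rank $i$ to the core pairs of the $i$th woman, and rank $L+1$ to the private pairs. Lam and Plaxton [23] proved the matching upper bound $\gamma(1,L)\le1+(1-1/L)^L$. Taking the supremum over $L$ gives $\gamma(1,\infty)=1+1/e$.

**Corollary 2** *For one-sided ties of length at most $L$, where $L\ge2$, extended formulations of size $O(n^2)$ attain the gap $1+(1-1/L)^L$. Any smaller constant gap requires, in the worst case, extended formulations of size $2^{n^{\Omega(1)}}$. In the Sherali–Adams hierarchy it requires $n^{\Omega(1)}$ rounds. For one-sided ties of unrestricted length, the same statements hold with $1+1/e$.*

The instance $\tilde I$ from the proof of Proposition 1 also settles a point left open in [16, Sec. 5]. The integrality gap is a lower bound on the ratio of the algorithm GSA-LP of that paper, if the optimal LP solution and the order of proposals are chosen adversarially. Indeed, that proof gives $opt(\tilde I_2)=lp(\tilde I_2)=D\cdot lp(I_2)$. Copying an optimal solution of $LP(I_2)$ to all copies gives an optimal solution of $LP(\tilde I_2)$. With this solution, each step of a run on $I_2$ can be repeated by the $D$ copies of the active man in turn. The output has size $DL$, so the ratio is at least $1+(1-1/L)^L$.

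### 6.2 Two-Sided Ties

In the instance $I_3$ of [16], each core person ties all core people of the opposite sex. This $(L,L)$-instance is globally ranked with two ranks, and $lp(I_3)\ge L(3L-2)/(2L-1)$. The upper bound $\gamma(\infty,\infty)\le3/2$ is due to Csáji et al. [7].

**Corollary 3** *For two-sided ties of length at most $L$, where $L\ge2$, any constant gap below $(3L-2)/(2L-1)$ requires, in the worst case, extended formulations of size $2^{n^{\Omega(1)}}$. In the Sherali–Adams hierarchy it requires $n^{\Omega(1)}$ rounds. For unrestricted ties, the same lower bounds hold for any constant gap below $3/2$, and the gap $3/2$ is attained with size $O(n^2)$.*

The bound for ties of length $L$ equals the approximation ratio of [18].

## 7 Concluding Remarks

We have shown that, for any bounds on the tie lengths, the natural LP for MAX SMTI has the best constant gap among extended formulations of size $2^{n^{o(1)}}$. Our lower bounds concern the two models defined in Sec. 2. They do not cover semidefinite programs, or LPs whose constraints are chosen freely for each set of participants.

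Three questions remain. The first is whether Theorem 1 extends to semidefinite formulations. The second is whether the global ranking in Theorem 2 can be dropped; we used it only to repair $N(z)$ locally. The third concerns the exponent $c$, which in our proof tends to zero as $\kappa$ approaches $\gamma(p,q)$. We do not know whether, for every fixed $c>0$, formulations of size $2^{n^c}$ can improve on $1+1/e$ by some constant for one-sided ties.

## References

1. D. Avis and H. R. Tiwary, "Compact linear programs for 2SAT," arXiv:1702.06723, 2017.
2. F. Bauckholt, K. Pashkovich, and L. Sanità, "On the approximability of the stable marriage problem with one-sided ties," arXiv:1805.05391, 2018.
3. A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson, "No small linear program approximates vertex cover within a factor $2-\varepsilon$," In *Proc. FOCS*, 2015.
4. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Mathematics of Operations Research*, Vol. 40(3), 2015.
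5. S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," In *Proc. FOCS*, 2013.
6. M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," In *Proc. STOC*, 2009.
7. G. Csáji, T. Király, and Y. Yokoi, "Maximum stable matching with matroids and partial orders," arXiv:2208.09583.
8. B. C. Dean and R. Jalasutram, "Factor revealing LPs and stable matching with ties and incomplete lists," In *Proc. MATCH-UP*, 2015.
9. M. Delorme, S. García, J. Gondzio, J. Kalcsics, D. Manlove, and W. Pettersson, "Mathematical models for stable matching problems with ties and incomplete lists," arXiv:1810.02711, 2018.
10. S. Dudycz, P. Manurangsi, and J. Marcinkowski, "Tight inapproximability of minimum maximal matching on bipartite graphs and related problems," In *Proc. WAOA*, 2021.
11. D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, Vol. 69, pp. 9–15, 1962.
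12. D. Gale and M. Sotomayor, "Some remarks on the stable matching problem," *Discrete Applied Mathematics*, Vol. 11, pp. 223–232, 1985.
13. M. Ghosh and M. Tulsiani, "From weak to strong LP gaps for all CSPs," In *Proc. CCC*, 2017.
14. M. M. Halldórsson, K. Iwama, S. Miyazaki, and H. Yanagisawa, "Improved approximation results for the stable marriage problem," *ACM Transactions on Algorithms*, Vol. 3(3), Article No. 30, 2007.
15. C.-C. Huang and T. Kavitha, "Improved approximation algorithms for two variants of the stable marriage problem with ties," *Mathematical Programming*, Vol. 154, 2015.
16. K. Iwama, S. Miyazaki, and H. Yanagisawa, "A 25/17-approximation algorithm for the stable marriage problem with one-sided ties," *Algorithmica*, Vol. 68(3), 2014.
17. Z. Király, "Better and simpler approximation algorithms for the stable marriage problem," *Algorithmica*, Vol. 60(1), pp. 3–20, 2011.
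18. J. Koenemann, K. Pashkovich, and N. Tofigzade, "Approximating stable matchings with ties of bounded size," arXiv:2005.05228, 2020.
19. P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," In *Proc. STOC*, 2017. Theorem numbering follows arXiv:1610.02704.
20. A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi, "On LP-based approximability for strict CSPs," In *Proc. SODA*, 2011.
21. A. Kwanashie and D. F. Manlove, "An integer programming approach to the hospital/residents problem with ties," arXiv:1308.4064, 2013.
22. C.-K. Lam and C. G. Plaxton, "A $(1+1/e)$-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists," In *Proc. SODA*, 2019.
23. C.-K. Lam and C. G. Plaxton, "Maximum stable matching with one-sided ties of bounded length," *Theory of Computing Systems*, Vol. 66, 2022.
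24. D. F. Manlove, R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita, "Hard variants of stable marriage," *Theoretical Computer Science*, Vol. 276(1–2), pp. 261–279, 2002.
25. E. J. McDermid, "A 3/2-approximation algorithm for general stable marriage," In *Proc. ICALP*, LNCS 5555, pp. 689–700, 2009.
26. OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.
27. H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics*, Vol. 3(3), 1990.
28. H. M. Stark and A. A. Terras, "Zeta functions of finite graphs and coverings," *Advances in Mathematics*, Vol. 121, 1996.
29. J. J. M. Tan, "A maximum stable matching for the roommates problem," *BIT*, Vol. 30, 1990.
30. P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078, 2005.
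31. H. Yanagisawa, "Approximation Algorithms for Stable Marriage Problems," Ph.D. Thesis, Kyoto University, 2007.
32. M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, Vol. 43(3), 1991.
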